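# A short convergence proof for the distributed Bregman forward-backward algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Ananduta and Grammatico for the distributed Bregman forward-backward splitting in $\mathbb R^n$. The theorem concerns the sum of a block-separable maximally monotone operator and a cocoercive one. It assumes Legendre regularizers that are strongly convex on the feasible part of the interior of their domain, a solution in that interior, and suitably bounded step sizes. We identify the limit by minimizing one Bregman distance over the closure of the orbit. Two textbook facts on monotone operators show that the iterates exist and depend continuously on their predecessors, and the rest is elementary. For $\beta$-cocoercive games on simplices with a strictly positive equilibrium, the same proof covers the exponentiated pseudogradient method with step sizes up to and including $4\beta$, a bound that cannot be increased.

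**Keywords:** Nash equilibrium seeking; Bregman distance; operator splitting

## 1. Introduction

Equilibrium problems in traffic, communication and energy networks often ask each agent to split a fixed demand among several resources. The feasible sets are then simplices, and distributed algorithms benefit from replacing the Euclidean projection by a mirror map, which is available in closed form [5].

The Bregman forward-backward (B-FB) splitting makes this replacement for general monotone inclusions. It was studied in [14] for real-valued strongly convex regularizers, and in [6] for variable regularizers in reflexive Banach spaces. Ananduta and Grammatico [1, Thm. 1] established its convergence in $\mathbb R^n$ when each agent selects its own Legendre function and step size.

The proof in [1] follows the usual pattern for such methods. It sums a descent inequality, keeps the cluster points off the boundary by [3, Thm. 3.8], shows that they are solutions by closedness of a graph, and compares two subsequences to prove that there is only one. Related subsequence arguments appear in [6, Thm. 2.8] and, for the inexact Bregman proximal point method, in [12, Thm. 3.14]. The solvability of the backward step is a hypothesis in [6, Algorithm 2.4], while [1] verifies only that this step has at most one solution.

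In this paper, we prove the full statement of [1, Thm. 1], including solvability, by a shorter route. We write the algorithm as the iteration of one continuous map. The three-point identity shows both that this map strictly decreases the Bregman distance to each solution, except at fixed points, and that the gradients of the regularizer stay bounded. The closure of the orbit is then a compact invariant set, and its point nearest to a given solution, in the Bregman sense, is the limit. We need no summation, no estimate showing that the increments vanish, no closed-graph argument, no theorem on the boundary behavior of Bregman distances, and no comparison of subsequences.

The individual ideas have precedents, and our contribution is the shorter proof that results from combining them. The rescaling by the step sizes and the descent computation are those of [1], and the three-point identity is from [8]. Strict decrease toward fixed points is the paracontraction property of [10], studied for Bregman distances in [7]. Using such a decrease on a compact invariant set goes back to Edelstein [9] and LaSalle [11]. Our gradient bound is a dual form of the known coercivity of Bregman distances, see [3] and [12, Lem. 3.3(v)], and the final step is the standard Fejér argument recalled in [13, Section 1.3]. We invoke none of these as a result.

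### 1.1. Notation and definitions

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $e_1,\dots,e_n$ for the standard basis. The symbols $\operatorname{zer}$, $\partial$ and $\mathrm N_{\mathcal X}$ stand for the set of zeros, the subdifferential and the normal cone of $\mathcal X$. An operator $M$ is $\mu$-strongly monotone, $\mu>0$, if $\langle u-v,x-y\rangle\ge\mu\|x-y\|^2$ whenever $u\in M(x)$ and $v\in M(y)$. A map $B:\mathbb R^n\to\mathbb R^n$ is $\beta$-cocoercive, $\beta>0$, if $\langle B(x)-B(y),x-y\rangle\ge\beta\|B(x)-B(y)\|^2$ for all $x,y$. Such a map is $(1/\beta)$-Lipschitz.

**Definition 1** ([3], [15, Section 26]). A closed, convex and proper function $\varphi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is *essentially smooth* if it is continuously differentiable on $\operatorname{int}\operatorname{dom}\varphi\ne\varnothing$ and $\partial\varphi$ is empty outside this set. It is *Legendre* if it is also strictly convex on $\operatorname{int}\operatorname{dom}\varphi$.

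**Definition 2.** The *Bregman distance* of an essentially smooth $\varphi$ is
$$\operatorname{dist}_\varphi(y,x):=\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle\ge0,\qquad x,y\in\operatorname{int}\operatorname{dom}\varphi .$$
We call $\varphi$ *$\xi$-strongly convex on a set* $S\subseteq\operatorname{int}\operatorname{dom}\varphi$, $\xi>0$, if $\operatorname{dist}_\varphi(y,x)\ge\frac\xi2\|y-x\|^2$ for all $x,y\in S$.

The proof of the main theorem relies on two textbook facts.

**Fact 1** (Rockafellar; [4, Thm. 20.25, Cor. 25.5]). The subdifferential of a closed, convex and proper function is maximally monotone. If $M_1,M_2$ are maximally monotone and $\operatorname{int}\operatorname{dom}M_1\cap\operatorname{dom}M_2\neq\varnothing$, then $M_1+M_2$ is maximally monotone.

**Fact 2** (Minty; [4, Prop. 22.11]). A maximally monotone, $\mu$-strongly monotone operator on $\mathbb R^n$ is surjective. By the Cauchy–Schwarz inequality, its inverse is then a $(1/\mu)$-Lipschitz map defined on all of $\mathbb R^n$.

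## 2. Cocoercive inclusions and Nash equilibria

Each agent $i\in\mathcal I:=\{1,\dots,N\}$ controls a block $x_i\in\mathbb R^{n_i}$ of the vector $x\in\mathbb R^n$. Together, the agents seek a solution of
$$0\in A(x)+B(x). \tag{1}$$

**Assumption 1.** The operator $A$ is maximally monotone and has the form $A(x)=A_1(x_1)\times\dots\times A_N(x_N)$. The map $B$ is $\beta$-cocoercive.

The motivating case is a game in which agent $i$ minimizes a cost $J_i(x)$, convex and continuously differentiable in $x_i$, over a nonempty compact convex set $\mathcal X_i$. Let $\mathcal X:=\prod_i\mathcal X_i$, and let $F:=(\nabla_{x_i}J_i)_{i\in\mathcal I}$ be the pseudogradient. By the first-order optimality conditions, the Nash equilibria are the solutions of (1) with $A=\mathrm N_{\mathcal X}$ and $B=F$. Assumption 1 holds if $F$ is $\beta$-cocoercive.

## 3. Convergence of the distributed Bregman forward-backward algorithm

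### 3.1. The general iteration

Agent $i$ selects a function $\varphi_i$ on $\mathbb R^{n_i}$ and a step size $\gamma_i>0$. With $\varphi(x):=\sum_i\varphi_i(x_i)$ and $\Gamma:=\operatorname{diag}(\gamma_1I_{n_1},\dots,\gamma_NI_{n_N})$, the algorithm is
$$x^{(k+1)}=(\nabla\varphi+\Gamma A)^{-1}(\nabla\varphi-\Gamma B)(x^{(k)}). \tag{2}$$
We set
$$U:=\operatorname{int}\operatorname{dom}\varphi,\qquad C:=U\cap\operatorname{dom}A,\qquad Z:=U\cap\operatorname{zer}(A+B)\subseteq C .$$

**Assumption 2.** Each $\varphi_i$ is Legendre, and $Z\neq\varnothing$.

The first assertion below is [1, Thm. 1]. The second records the only consequence of strong convexity and of the step-size bound that our proof uses.

**Theorem 1.** *Let Assumptions 1 and 2 hold. For each $i\in\mathcal I$, suppose that $\varphi_i$ is $\xi_i$-strongly convex on $\operatorname{int}\operatorname{dom}\varphi_i\cap\operatorname{dom}A_i$ and that $\gamma_i\in(0,2\beta\xi_i)$. Then, for every $x^{(0)}\in U$, iteration (2) defines a unique sequence, which lies in $C$ for $k\ge1$ and converges to a point of $Z$.*

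*The conclusion remains true if the strong convexity and the upper bounds on the $\gamma_i$ are replaced by*
$$\sum_{i\in\mathcal I}\frac1{\gamma_i}\operatorname{dist}_{\varphi_i}(y_i,x_i)>\frac1{4\beta}\|y-x\|^2\quad\text{for all distinct }x,y\in C. \tag{3}$$

**Proof.** Given in Appendix A. □

**Remark 1.** In [1], each $\varphi_i$ is also a sum of functions of one coordinate, which we do not need. The boundary clause of Definition 1 enters [1] through its reference to [3], and is explicit in [2, Def. 2]. It cannot be omitted: for $\varphi(x)=x^2/2$ with domain $[0,\infty)$, $A=0$, $B(x)=x-1$, $\gamma=3/2$ and $x^{(0)}=4$, the point $x^{(1)}$ does not exist.

### 3.2. Games with simplex feasible sets

Let $\mathcal X_i=\{y\in\mathbb R^{n_i}_{\ge0}\mid\sum_jy^j=1\}$, and let $\varphi_i(y)=\sum_jy^j\ln y^j$ on $\mathbb R^{n_i}_{\geq0}$, with $0\ln0=0$. At a strictly positive point, the normal cone of $\mathcal X_i$ consists of the constant vectors. Hence (2), with $A=\mathrm N_{\mathcal X}$ and $B=F$, becomes the exponentiated pseudogradient method of [1]:
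$$(x_i^j)^{(k+1)}=\frac{(x_i^j)^{(k)}\exp\big(-\gamma_iF_i^j(x^{(k)})\big)}{\sum_{\ell}(x_i^\ell)^{(k)}\exp\big(-\gamma_iF_i^\ell(x^{(k)})\big)}. \tag{4}$$

**Corollary 1.** *Consider the game of Section 2 on simplices. Suppose that $F$ is $\beta$-cocoercive and that some Nash equilibrium has all entries positive. If $\gamma_i\in(0,4\beta]$ for all $i\in\mathcal I$, then (4) converges to a Nash equilibrium from every strictly positive $x^{(0)}\in\mathcal X$.*

**Proof.** Only (3) needs checking, and it follows from a strict form of Pinsker's inequality. Take distinct strictly positive $p,q\in\mathcal X_i$ and let $d:=q-p$. By Taylor's formula and the Cauchy–Schwarz inequality,
$$\operatorname{dist}_{\varphi_i}(q,p)=\int_0^1(1-t)\sum_j\frac{(d^j)^2}{p^j+td^j}\,dt>\frac12\|d\|_1^2\ge\|d\|^2 .$$
The first inequality is strict because the sum is at least $\|d\|_1^2$, with equality only if $p^j+td^j=|d^j|/\|d\|_1$ for all $j$, which happens for at most one $t$. The second holds because $\sum_jd^j=0$ forces $|d^j|\le\|d\|_1/2$. Since $1/\gamma_i\ge1/(4\beta)$, summing over the agents gives (3). □

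**Remark 2.** The range in [1, Cor. 1] is $(0,2\beta)$. The range $(0,4\beta)$ already follows from [1, Thm. 1] with $\xi_i=2$, so only the endpoint needs (3). The bound cannot be increased. For one agent with two actions and $F(x)=x/\beta$, the variable $s=\ln(x^1/x^2)$ evolves by $s\mapsto s-(\gamma/\beta)\tanh(s/2)$. If $\gamma>4\beta$, the equation $(\gamma/\beta)\tanh(s/2)=2s$ has a positive root $s$, and $\{s,-s\}$ is a cycle.

## 4. Conclusion

Under the hypotheses of Theorem 1, the distributed B-FB algorithm iterates a continuous, strictly distance-decreasing map on a compact set, and convergence follows from the existence of a minimizer on that set. The argument relies on finite dimension, on step sizes that are constant in time, and on a solution in the interior of the domain of the regularizer. It does not address problems whose solutions all lie on the boundary.

## Appendix A. Proof of Theorem 1

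Let $h(x):=\sum_i\gamma_i^{-1}\varphi_i(x_i)$ and $D:=\operatorname{dist}_h$. Then $\partial h=\{\nabla h\}=\{\Gamma^{-1}\nabla\varphi\}$ on $U$, and $\partial h$ is empty elsewhere. Condition (3) reads
$$D(y,x)>\tfrac1{4\beta}\|y-x\|^2\quad\text{for all distinct }x,y\in C. \tag{A.1}$$
It holds under the first set of hypotheses, since $\xi_i/(2\gamma_i)>1/(4\beta)$ for every $i$. Expanding the definition of $D$ gives the three-point identity
$$D(w,x)-D(w,y)-D(y,x)=\langle\nabla h(x)-\nabla h(y),\,y-w\rangle,\qquad w,x,y\in U. \tag{A.2}$$

*The iteration map.* The operator $\partial h+A$ has domain $C\neq\varnothing$ and is maximally monotone by Fact 1. It is strongly monotone by (A.1), because $\langle\nabla h(x)-\nabla h(y),x-y\rangle=D(x,y)+D(y,x)$. By Fact 2, its inverse is a continuous map $R:\mathbb R^n\to C$. Thus $T:=R\circ(\nabla h-B)$ maps $U$ continuously into $C$, and
$$y=T(x)\iff\nabla h(x)-\nabla h(y)-B(x)\in A(y),\qquad x,y\in U.$$
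Multiplying this inclusion by $\Gamma$ shows that (2) is $x^{(k+1)}=T(x^{(k)})$, so the sequence is well defined. Taking $y=x$ shows that $Z$ is the set of fixed points of $T$.

*Strict decrease.* Let $z\in Z$, $x\in C$, $y:=T(x)$ and $b:=B(x)-B(z)$. We use, in order, (A.2), the monotonicity of $A$ with $-B(z)\in A(z)$, the cocoercivity of $B$, and completion of the square:
$$\begin{aligned}
D(z,x)-D(z,y)-D(y,x)&=\langle\nabla h(x)-\nabla h(y),y-z\rangle\ \ge\ \langle b,y-z\rangle\\
&\ge\beta\|b\|^2+\langle b,y-x\rangle\ \ge\ -\tfrac1{4\beta}\|y-x\|^2 .
\end{aligned}$$
Together with (A.1), this gives
$$D(z,T(x))<D(z,x)\quad\text{unless }T(x)=x,\qquad z\in Z,\ x\in C. \tag{A.3}$$

*Compactness of the orbit.* Fix $z\in Z$. By (A.3), $D(z,x^{(k)})\le D(z,x^{(1)})$ for $k\ge1$, so $(x^{(k)})$ is bounded by (A.1). Moreover, (A.2) and $D\ge0$ give, for every $w\in U$ and $k\ge1$,
$$\langle\nabla h(x^{(k)})-\nabla h(z),\,w-z\rangle\le D(w,z)+D(z,x^{(1)}).$$
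Since $U$ is open, we may take $w=z\pm re_j$, $j=1,\dots,n$, for some $r>0$, and so $(\nabla h(x^{(k)}))$ is bounded. The vectors $(\nabla h-B)(x^{(k)})$, $k\ge0$, therefore lie in a closed ball, whose image under $R$ is a compact subset of $C$. Hence the closure $K$ of $\{x^{(k)}\mid k\ge1\}$ is compact and contained in $C$.

*The limit.* Let $\bar x$ minimize the continuous function $D(z,\cdot)$ over $K$. By continuity, $T(K)\subseteq K$, so (A.3) forces $T(\bar x)=\bar x$, that is, $\bar x\in Z$. Applying (A.3) with $\bar x$ in place of $z$, we see that $(D(\bar x,x^{(k)}))_{k\ge1}$ is nonincreasing. Its infimum is $0$, because $\bar x\in K$ and $D(\bar x,\cdot)$ is continuous and vanishes at $\bar x$. Thus $D(\bar x,x^{(k)})\to0$, and $x^{(k)}\to\bar x$ by (A.1). □

## References

[1] W. Ananduta, S. Grammatico, A distributed Bregman forward-backward algorithm for a class of Nash equilibrium problems, Eur. J. Control 68 (2022) 100686.

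[2] W. Ananduta, S. Grammatico, Bregman algorithms for mixed-strategy generalized Nash equilibrium seeking in a class of mixed-integer games, arXiv:2105.05687.

[3] H.H. Bauschke, J.M. Borwein, Legendre functions and the method of random Bregman projections, J. Convex Anal. 4 (1) (1997) 27–67.

[4] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, second ed., Springer, 2017.

[5] A. Beck, M. Teboulle, Mirror descent and nonlinear projected subgradient methods for convex optimization, Oper. Res. Lett. 31 (3) (2003) 167–175.

[6] M.N. Bùi, P.L. Combettes, Bregman forward-backward operator splitting, Set-Valued Var. Anal. 29 (3) (2021) 583–603, arXiv:1908.03878.

[7] Y. Censor, S. Reich, Iterations of paracontractions and firmly nonexpansive operators with applications to feasibility and optimization, Optimization 37 (4) (1996) 323–339.

[8] G. Chen, M. Teboulle, Convergence analysis of a proximal-like minimization algorithm using Bregman functions, SIAM J. Optim. 3 (3) (1993) 538–543.

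[9] M. Edelstein, On fixed and periodic points under contractive mappings, J. London Math. Soc. 37 (1962) 74–79.

[10] L. Elsner, I. Koltracht, M. Neumann, Convergence of sequential and asynchronous nonlinear paracontractions, Numer. Math. 62 (1) (1992) 305–319.

[11] J.P. LaSalle, The Stability of Dynamical Systems, SIAM, 1976.

[12] E. Laude, All roads lead to Rome: path-following augmented Lagrangian methods via Bregman proximal regularization (2026), arXiv:2602.15710.

[13] E. Pauwels, On the nature of Bregman functions (2023), arXiv:2302.02689.

[14] A. Renaud, G. Cohen, An extension of the auxiliary problem principle to nonsymmetric auxiliary operators, ESAIM Control Optim. Calc. Var. 2 (1997) 281–306.

[15] R.T. Rockafellar, Convex Analysis, Princeton University Press, 1970.
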